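# A Layer-by-Layer Proof of Optimal Target Alignment in Predictive Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by first inferring the activity of its neurons and then changing its weights. Oliviers, Lominadze and Bogacz recently proved that, in deep linear networks, suitably rescaled PC updates move each prediction exactly along its output error. Their result covers online and batch learning, and any number of inference steps. We give a simpler proof by establishing a stronger statement: the feedforward activity of *every* layer moves straight towards its inferred activity. The proof consists of one matrix cancellation and a one-line induction. It needs no products of weight matrices, no telescoping sum and no reverse-order law for pseudoinverses, and it treats the online and batch rules together.

## 1 Introduction

Predictive coding (PC) is a model of cortical learning in which each layer works to reduce a local prediction error [1]. Song et al. [2] observed that a PC update tends to move a network's output more directly towards its target than a backpropagation update does. They measured this with *target alignment*, the cosine of the angle between the output error and the change in the output.

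Oliviers, Lominadze and Bogacz [3] turned this observation into a theorem for deep linear networks (DLNs). If each layer's update is rescaled by a factor computed from the activity entering that layer, then the rate of change of the prediction equals the output error. They prove this at the inference equilibrium for one sample and for a batch (their Theorems 1 and 2), and then for both cases after finitely many inference steps (their Theorem 3).

Each of those proofs tracks only the output. It must therefore carry every layer's contribution through all the weights above it, and then show that the contributions add up to the error. This paper tracks the hidden layers too. The resulting statement passes directly from one layer to the next, so the sum never has to be formed.

### Summary of contributions

- We prove all three theorems of [3], under the hypotheses used there, with a single argument of two displayed equations (Appendix A).
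- The argument also determines the motion of every hidden layer, and it allows any generalised inverse as the rescaling factor.
- Separately, we show that the rank hypothesis used in [3] cannot be dropped, and that it holds almost everywhere under their bound on the batch size.

## 2 Background and Related Work

### 2.1 Deep linear networks

Consider a DLN with widths $d_0,\dots,d_L$ and weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$. The $B$ inputs and targets of a batch form the columns of $X\in\mathbb R^{d_0\times B}$ and $Y\in\mathbb R^{d_L\times B}$. The feedforward activities are

$$
\hat X_0=X,\qquad \hat X_l=W_l\hat X_{l-1}\quad (l=1,\dots,L). \tag{1}
$$

The prediction is $\hat Y=\hat X_L$ and the residual is $R=Y-\hat Y$. Their columns are written $\hat y_b$ and $r_b$. When $B=1$ we use lower-case letters for all activities.

### 2.2 Learning with predictive coding

PC keeps a second set of activities $X_l\in\mathbb R^{d_l\times B}$, with $X_0=X$ and $X_L=Y$ clamped. Its energy, averaged over the batch, is

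$$
E=\frac1{2B}\sum_{l=1}^L\lVert X_l-W_lX_{l-1}\rVert_F^2 .
$$

*Inference* lowers $E$ by adjusting $X_1,\dots,X_{L-1}$, either for $T$ steps or until the minimum is reached. With these inferred activities held fixed, the weights then follow the negative gradient, multiplied on the right by a rescaling factor $A_l$:

$$
\frac{\partial W_l}{\partial t}=-(\nabla_{W_l}E)\,A_l=\frac1B\,(X_l-W_lX_{l-1})\,X_{l-1}^\top A_l\qquad(l=1,\dots,L). \tag{2}
$$

Standard PC has $A_l=I$. As in [3], we work in continuous time and study the instantaneous change that (2) produces on the given batch.

### 2.3 Target alignment under rescaling

Define the cross-moment of the feedforward and inferred activities entering layer $l$ by

$$
C_l=\frac1B\,\hat X_{l-1}X_{l-1}^\top .
$$

Oliviers et al. [3] study two rescalings.

- **Batch rule.** Take $A_l=C_l^+$, the Moore–Penrose pseudoinverse. The hypothesis is that $\hat X_{l-1}$ and $X_{l-1}$ each have linearly independent columns, for $l=1,\dots,L$. In particular, $B\le\min(d_0,\dots,d_{L-1})$.
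- **Online rule.** For $B=1$, take $A_l=(x_{l-1}^\top\hat x_{l-1})^{-1}I$. The hypothesis is that these inner products are nonzero.

For both rules they show that $\partial\hat y_b/\partial t=r_b$, so target alignment is one whenever $r_b\ne0$. We have stated the hypotheses as they appear in the proofs of [3]. The boxed statements there leave the rank condition implicit and misprint some layer ranges. Appendix B shows that they must be read as above.

The simplest earlier proof we know is that of Theorem 3 in [3], which already avoids solving for the equilibrium. It factors $C_l^+$ by the reverse-order law and applies two one-sided inverse identities to obtain $\frac1BX_{l-1}^\top A_l\hat X_{l-1}=I$. It expands $\partial\hat Y/\partial t$ as a sum involving the products $W_L\cdots W_{l+1}$, and evaluates that sum through a telescoping identity. A second calculation handles the online rule, whose weight update generally differs from that of the batch rule at $B=1$.

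Our induction hypothesis comes from the idea of *prospective configuration* [2], according to which inference anticipates the activity that learning will produce. Its closest exact precedent is due to Alonso et al. [4]. They note that, for one sample, a full normalised least-mean-squares step turns the inferred activities into the new feedforward activities. That result concerns a finite step with rate $\lVert x_{l-1}\rVert^{-2}$, whereas the rules above use different factors and an infinitesimal step.

The matrix cancellation we use is classical in the theory of generalised inverses; see [5] and [6, Corollary 2.3]. We carry it out in full. The only property of the pseudoinverse we need is $CC^+C=C$, the first of its defining equations [7].

## 3 Results

### 3.1 Rescaled PC moves every layer towards its inferred activity

A matrix $A$ is a *generalised inverse* of $C$ if $CAC=C$. This is all that we ask of the rescaling factors. We make no assumption about how the hidden activities were inferred.

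> **Theorem 1 (Alignment in every layer).** Let $X_0,\dots,X_L$ be any activities with $X_0=X$ and $X_L=Y$. For $l=1,\dots,L$, suppose that $\hat X_{l-1}$ and $X_{l-1}$ each have linearly independent columns, and that $C_lA_lC_l=C_l$. Then the update (2) gives
> $$
> \frac{\partial\hat X_l}{\partial t}=X_l-\hat X_l\qquad(l=0,\dots,L).
> $$
> In particular, $\partial\hat Y/\partial t=R$.

The proof is in Appendix A. A layer's feedforward activity moves for two reasons: its own weights change, and its input changes. The first effect supplies the local error $X_l-W_lX_{l-1}$. The second supplies $W_lX_{l-1}-\hat X_l$, which is the rest of the displacement from $\hat X_l$ to $X_l$.

### 3.2 Online and batch learning are special cases

Both rescalings in Section 2.3 are generalised inverses of $C_l$, so the results of [3] follow.

> **Corollary 2 (Theorems 1–3 of [3]).** Use either the online rule or the batch rule, under its hypothesis in Section 2.3. Whether inference reaches equilibrium or stops after any number of steps,
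> $$
> \frac{\partial\hat y_b}{\partial t}=r_b\qquad(b=1,\dots,B).
> $$

This is also proved in Appendix A.

As an illustration, take the toy network of [3], with $x=1$, $W_1=1$, $W_2=(1,1)^\top$ and $y=(-1,1)^\top$. Suppose inference leaves the hidden neuron at any value $h\neq0$. The online rule gives $\partial W_1/\partial t=h-1$ and $\partial W_2/\partial t=y-hW_2$. The hidden feedforward activity therefore moves from $1$ towards $h$, and the output has velocity

$$
(y-hW_2)+W_2(h-1)=y-W_2=r .
$$

### 3.3 Comparison with the earlier proof

| Task | Proof of Theorem 3 in [3] | Appendix A |
|---|---|---|
| Eliminate $A_l$ | Reverse-order law, then two one-sided inverse identities | Cancel the outer factors in $C_lA_lC_l=C_l$ |
| Reach the output | Expand over all layers using weight products, then prove a telescoping identity | Differentiate $\hat X_l=W_l\hat X_{l-1}$ |
| Treat the online rule | Repeat the calculation | Special case of the same theorem |

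The two proofs share the intermediate identity $\frac1BX_{l-1}^\top A_l\hat X_{l-1}=I$, and unrolling our induction would recover the sum in [3]. The saving has two sources. The identity is obtained without computing a pseudoinverse, and the stronger induction hypothesis makes the unrolling unnecessary.

> **Takeaway: Why is rescaled PC perfectly aligned?** Rescaling makes each layer's weight change supply exactly its own local error. Every layer then heads for its inferred activity, and the inferred activity of the output layer is the target.

## 4 Conclusion and Future directions

Optimal target alignment is the output-layer case of an identity that holds throughout the network. Proving this identity one layer at a time covers online and batch learning together, with or without converged inference. It also shows that rescaled PC realises prospective configuration exactly, at the level of instantaneous changes in activity.

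### 4.1 Limitations and future directions

Like the theorems of [3], our result concerns linear networks and continuous time. A finite update adds terms of second and higher order in the learning rate, and these may be large when the activities are close to linearly dependent. Bounding these terms, and those caused by nonlinear activations, is a natural next use of the layer-by-layer argument.

# Appendix

## A Proof of Theorem 1 and Corollary 2: alignment in every layer

**Proof of Theorem 1.** Written out and multiplied by $B$, the equation $C_lA_lC_l=C_l$ reads

$$
\hat X_{l-1}\Big[\tfrac1BX_{l-1}^\top A_l\hat X_{l-1}\Big]X_{l-1}^\top=\hat X_{l-1}X_{l-1}^\top .
$$

Since $\hat X_{l-1}$ has independent columns and $X_{l-1}^\top$ has independent rows, both cancel, and the bracket equals $I$. Hence (2) gives $\frac{\partial W_l}{\partial t}\hat X_{l-1}=X_l-W_lX_{l-1}$.

Now induct on $l$. For $l=0$, both sides of the claim are zero, because $\hat X_0=X_0=X$ is fixed. If the claim holds for $l-1$, then differentiating (1) gives

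$$
\frac{\partial\hat X_l}{\partial t}
=\frac{\partial W_l}{\partial t}\hat X_{l-1}+W_l\frac{\partial\hat X_{l-1}}{\partial t}
=(X_l-W_lX_{l-1})+W_l(X_{l-1}-\hat X_{l-1})
=X_l-\hat X_l .\qquad\square
$$

**Proof of Corollary 2.** For the batch rule, $C_lC_l^+C_l=C_l$ by definition. For the online rule, $x_{l-1}^\top\hat x_{l-1}\neq0$ makes both vectors nonzero, and $C_l^2=(x_{l-1}^\top\hat x_{l-1})\,C_l$ gives $C_lA_lC_l=C_l$. Theorem 1 applies in both cases. $\square$

## B Remarks on the hypotheses

This appendix relates our formulation to the wording of [3]. Appendix A does not depend on it.

### B.1 The gradient at equilibrium

At equilibrium, [3] also describes the update as the gradient of the *minimised* energy. This agrees with (2) by the standard envelope argument, which runs as follows.

The affine map from the hidden activities to the errors $(X_l-W_lX_{l-1})_{1\le l<L}$ is block triangular with identity diagonal blocks, so it is invertible. Thus $E$ is a strictly convex quadratic in the hidden activities. By Cramer's rule, its unique minimiser is a rational function of $(W,X,Y)$ with no real poles. When we differentiate the minimised energy with respect to $W_l$, the terms passing through the minimiser vanish, because the gradient of $E$ in the hidden activities is zero there.

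### B.2 The hypotheses cannot be dropped

In the toy network with $x=1$ and $W_2=(1,1)^\top$, the equilibrium hidden activity is $h=(W_1+y_1+y_2)/3$. One gradient step of size $1/3$ reaches it, so the following examples also apply to finite inference. In each of them, $B=1$ is at most every width.

| Condition dropped | $W_1$ | $y^\top$ | Consequence | $r^\top$ |
|---|---|---|---|---|
| Feedforward activities have full column rank | $0$ | $(1,0)$ | $\hat x_1=0$ | $(1,0)$ |
| Inferred activities have full column rank | $1$ | $(-2,1)$ | $h=0$, so $\partial W_2/\partial t=0$ | $(-3,0)$ |
| The last layer is updated | $1$ | $(-1,1)$ | $\partial W_2/\partial t=0$ | $(-2,0)$ |

In every row, whatever the factors $A_l$, the velocity $\partial\hat y/\partial t=W_2\,\partial W_1/\partial t$ is a multiple of $(1,1)^\top$, while $r$ is not. The last row shows that the update range $l=1,\dots,L-1$ printed in Theorems 1 and 3 of [3] must include $L$, as it does in their proofs.

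Similarly, the width bound printed in their Theorem 3 must include the input layer. If $B>d_0$, choose $v\neq0$ with $Xv=0$. Then $\hat Yv=0$ for all weights, so $\partial\hat Y/\partial t=R$ fails whenever $Yv\neq0$.

### B.3 The width bound suffices almost everywhere

**Proposition 3.** Let $B\le\min(d_0,\dots,d_{L-1})$. Suppose inference either reaches equilibrium or takes $T$ gradient steps of a fixed size, starting from the feedforward hidden activities. Then, for Lebesgue-almost every $(W,X,Y)$, the hypothesis of the batch rule holds, as does that of the online rule when $B=1$.

**Proof.** Both hypotheses follow if $\det(X_l^\top\hat X_l)\neq0$ for $0\le l<L$. Each determinant is polynomial in $(W,X,Y)$ for finite $T$, and rational at equilibrium by Section B.1. A nonzero rational function vanishes only on a null set, so it suffices to find one point where all these determinants are nonzero.

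Let $X$ and every $W_l$ have ones on the main diagonal and zeros elsewhere, and set $Y=\hat Y$. The feedforward activities have zero energy, so either form of inference returns $X_l=\hat X_l$. For $l<L$, the columns of this matrix are the first $B$ coordinate vectors. Every determinant therefore equals $1$. $\square$
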